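# A Short Proof of EXPSPACE-Completeness of Weak Detectability, Opacity and A-Diagnosability for Modular Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masopust and Yin proved that weak (periodic) detectability, opacity and A-diagnosability are EXPSPACE-complete for parallel compositions of nondeterministic finite automata that may share unobservable events. We give a shorter, self-contained proof, under the same assumptions that the system has no deadlock and no unobservable loop. The observable events are the instructions of a Turing machine. Each run of the system follows a single tape cell and stores the distance of the head from that cell modulo small primes. The reduction needs no encoding of configurations, no regular expressions and no binary counters, and one and the same system proves all the lower bounds.

## 1 Introduction

A discrete event system (DES) is often specified as a list of finite automata that synchronize on common events. Such a modular description can be exponentially smaller than the system it describes, so the complexity of a verification problem depends on which of the two is the input.

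We consider three properties that concern what can be inferred from partial observations. Weak detectability [12] holds if some trajectory eventually reveals the state of the system. Opacity [10] holds if no observation proves that the state is secret. A-diagnosability [14] holds if every faulty trajectory can be continued until the fault is certain.

For a single automaton, deciding weak detectability [17, 5], opacity [2] and A-diagnosability [1] is PSPACE-complete. For modular systems, Yin and Lafortune [16] showed that weak detectability is PSPACE-hard, and Masopust and Yin [6] showed that all three problems are EXPSPACE-complete. The reduction in [6] starts from the Meyer–Stockmeyer expression for the invalid computations of a Turing machine [7]. It builds a subsystem for each kind of error, including one with its own binary counter for every triple of configuration symbols. It then makes the composition of these subsystems express a union, and modifies the result once more for A-diagnosability.

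In this paper, we reprove the three EXPSPACE-completeness theorems of [6] in full. The PSPACE results of that paper are not treated. Our system consists of one counter, made of cycles of prime lengths, and one module that remembers a control state and a tape symbol. The simulation is verified by a single induction (Lemma 2). Adding one state and two events to each module (Lemma 4) then gives an instance that serves for all the properties. The lower bounds hold even if every module, as well as the composition, is free of deadlocks and unobservable loops.

Several ingredients come from earlier work. The closest is Rintanen's lower bound for planning without observability [9], from which we take the idea of watching one nondeterministically chosen tape cell. Delb et al. [3] recently used a similar selection of cells on encoded computations. Cycles of prime lengths are a classical device of Stockmeyer and Meyer [13]. A restart event and a state that produces every observation appear in the reductions of Bertrand et al. [1] and of Masopust and Yin [6]. Lower bounds like Lemma 2, for automata networks with hidden events, go back to Rabinovich [8] and to Valmari and Kervinen [15]. None of these hardness results is used below.

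Our contribution is the way the ideas are combined. We store only the *difference* between the head position and the watched cell, and we store it by its residues. A move of the head is then an independent rotation of each cycle, and no carries or comparisons of addresses are needed.

## 2 Preliminaries and Definitions

A *DES* is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,I)$ with states $Q$, events $\Sigma$, transitions $\delta\subseteq Q\times\Sigma\times Q$ and initial states $I$. We write $\delta(X,W)$ for the set of states reached from a set $X$ by a word of $W$. The labels of the finite and infinite paths from $I$ form the languages $L(G)$ and $L^\omega(G)$. The set of finite prefixes of $s$ is $Pr(s)$.

The alphabet is split into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$, and the projection $P$ deletes the latter. We call $P(s)$ the *observation* of $s$. The *state estimate* after $s\in L(G)$ is
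$$R_G(s)=\delta\bigl(I,\;P^{-1}P(s)\bigr).$$

The states of the *parallel composition* $G_1\|\cdots\|G_n$ are tuples of states of the modules $G_i$. A tuple is initial if all its entries are. An event moves, simultaneously, exactly those modules that have it in their alphabet. In the *modular* version of a decision problem, the input lists the modules and the question is about their composition $G$. As in [6], we assume:

- **(A1)** every state of $G$ has an outgoing transition;
- **(A2)** no cycle of $G$ consists only of unobservable events.

The *observer* of $G$ is the deterministic automaton over $\Sigma_o$ with initial state $\delta(I,\Sigma_{uo}^*)$ that moves under $\sigma$ from $X$ to $\delta(X,\sigma\Sigma_{uo}^*)$, provided this set is nonempty. After reading $P(s)$, it is in state $R_G(s)$.

EXPSPACE is the class of languages decided by deterministic Turing machines in space $2^{\mathrm{poly}}$. It is closed under complement. Hardness refers to polynomial-time many-one reductions.

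We use the Chinese remainder theorem, König's lemma, and the following two classical facts.

- *Chebyshev's bound* [4]. The $n$-th prime is $O(n\log n)$.
- *Savitch's theorem* [11]. If the vertices of a directed graph are $m$-bit strings and its edges can be tested in space polynomial in $m$, then reachability can be decided deterministically in space polynomial in $m$.

A composition $G$ can be written down in exponential space. Hence exponential space suffices to enumerate the states of its observer, or of any similarly computable graph with $O(|Q|)$-bit vertices, and to test reachability among them.

## 3 Modular Detectability

We begin with the two weak forms of detectability.

**Definition 1** (Weak (periodic) detectability [12]). A DES $G$ is *weakly detectable* if there are $\ell\in\mathbb N$ and $s\in L^\omega(G)$ such that
$$(\forall u\in Pr(s))\;\bigl[\,|P(u)|>\ell\ \Rightarrow\ |R_G(u)|=1\,\bigr].$$
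It is *weakly periodically detectable* if there are $\ell\in\mathbb N$ and $s\in L^\omega(G)$ such that
$$(\forall u\in Pr(s))(\exists u')\;\bigl[\,uu'\in Pr(s)\ \wedge\ |P(u')|<\ell\ \wedge\ |R_G(uu')|=1\,\bigr].$$

For the rest of the paper, fix an arbitrary language $K$ in EXPSPACE and an input $x$. The next lemma contains the whole simulation. Its automata may have deadlocks, which are removed afterwards.

**Lemma 2.** *From $x$, one can construct in polynomial time automata $H_0,\dots,H_n$ over a common alphabet, each satisfying (A2), such that their composition $H$ satisfies*
$$x\in K\iff P(L(H))\ne T^*,$$
*where $T$ is the set of observable events.*

*Proof.* Take a deterministic one-tape Turing machine that decides $K$ in exponential space, and add states that first write $x$ on the tape. This gives, in polynomial time, a deterministic machine $\mathcal M$ and a number $n\ge1$, polynomial in $|x|$, with the following properties. The machine starts in state $q_0$ on cell $0$ of a tape filled with the blank $\square$. It never leaves the cells $0,\dots,2^n-1$. It reaches its accepting state $q_a$ if and only if $x\in K$.

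Let $T\neq\emptyset$ be the set of instructions of $\mathcal M$. An instruction $t=(q,a,q',b,d)$ applies in state $q$ when the head scans $a$. It enters $q'$, writes $b$, and moves the head by $d\in\{-1,+1\}$. No instruction applies in $q_a$.

The observable events are the instructions, and the unobservable events are $e_0,\dots,e_n$. A *step* $y\xrightarrow{e_jt}y'$ stands for two consecutive transitions, labeled $e_j$ and $t$, through a new non-initial state. Every module is built from steps and therefore satisfies (A2). A step of $H$ is a tuple of equally labeled steps of the modules. Thus $w\in P(L(H))$ if and only if some sequence of steps from an initial state has observation $w$.

*The counter.* Let $p_1,\dots,p_n$ be the first $n$ primes, and let $N=p_1\cdots p_n\ge 2^n$. For $1\le i\le n$, the module $H_i$ has the states $\mathbb Z_{p_i}$, all of them initial. For every $j\in\{0,\dots,n\}$ and every instruction $t$ with move $d$, it has the steps
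$$r\xrightarrow{e_jt}r+d,\qquad\text{subject to } r=0 \text{ if } j=0,\text{ and to } r\ne0\text{ if } j=i.$$
By the Chinese remainder theorem, the states of $H_1,\dots,H_n$ together form one number $r\in\mathbb Z_N$, which is zero exactly when all its residues are. Hence, for every instruction $t$:

> **(C)** The counter allows $e_0t$ if and only if $r=0$. It allows $e_jt$ for some $j\ge1$ if and only if $r\neq0$. Each of these steps changes $r$ to $r+d$.

*The cell.* The states of $H_0$ are the pairs $(y,c)$ of a state and a tape symbol of $\mathcal M$, and one more state $\bot$. The initial state is $(q_0,\square)$. For every pair $(y,c)$ with $y\ne q_a$ and every instruction $t=(q,a,q',b,d)$, the steps are
$$
\begin{aligned}
(y,c)&\xrightarrow{e_jt}(q',c)&&\text{for } 1\le j\le n, &&(1)\\
(y,c)&\xrightarrow{e_0t}(q',b)&&\text{if }(y,c)=(q,a), &&(2)\\
(y,c)&\xrightarrow{e_0t}\bot&&\text{if }(y,c)\ne(q,a), &&(3)\\
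\bot&\xrightarrow{e_jt}\bot&&\text{for } 0\le j\le n. &&(4)
\end{aligned}
$$
By Chebyshev's bound, all modules can be constructed in polynomial time. We write states of $H$ as $(y,c,r)$ or $(\bot,r)$. The initial states are $(q_0,\square,-k)$ for $0\le k<N$.

Call $v\in T^*$ *legal* if it lists the first $|v|$ instructions executed by $\mathcal M$.

*Claim.* Suppose that a legal word $v$ leaves $\mathcal M$ in state $q$, with the head on cell $h$ and with tape contents $\theta$. Then, for $0\le k<N$, the step sequences with observation $v$ lead from $(q_0,\square,-k)$ to exactly one state, namely
$$(q,\ \theta(k),\ h-k).$$

The claim is clear for the empty word. Assume it for $v$, and let $vt$ be legal. Then $q\ne q_a$ and $t=(q,\theta(h),q',b,d)$ for some $q',b,d$. Since $0\le h,k<N$, the counter is zero exactly when $k=h$.

- If $k=h$, then by (C) only rule (2) applies, and it gives $(q',b,h+d-k)$.
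- If $k\ne h$, then by (C) only rule (1) applies, and it gives $(q',\theta(k),h+d-k)$.

In both cases this is the state required for $vt$, which proves the claim.

Let $x\in K$, and let $v$ be the legal word that takes $\mathcal M$ to $q_a$. By the claim, every step sequence with observation $v$ from an initial state ends with $H_0$ in a state $(q_a,c)$. No step leaves such a state, so $vt\notin P(L(H))$ for any $t\in T$.

Let $x\notin K$ and $w\in T^*$. If $w$ is legal, then $w\in P(L(H))$ by the claim. Otherwise, write $w=vtu$, where $v$ is legal and $vt$ is not. The claim with $k=h$ shows that $H$ can reach $(q,\theta(h),0)$ with observation $v$. Here $q\ne q_a$, because $x\notin K$. Also, $t$ does not begin with $(q,\theta(h))$, because $vt$ is not legal. So rule (3) takes $H_0$ to $\bot$, from where $H$ can produce $u$ by rule (4) and (C). Thus $w\in P(L(H))$. ∎

**Example 3.** Let $n=2$, so that $N=6$. Suppose that $\mathcal M$ first executes $t_1=(q_0,\square,q_1,a,+1)$, where $a\neq\square$, and then $t_2=(q_1,\square,q_2,\square,-1)$. The instruction $t_3=(q_2,\square,q_a,\square,+1)$ cannot come next, since the head is back on the symbol $a$. The run that follows cell $1$ does not notice this:
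$$(q_0,\square,5)\xrightarrow{e_1t_1}(q_1,\square,0)\xrightarrow{e_0t_2}(q_2,\square,5)\xrightarrow{e_1t_3}(q_a,\square,0).$$
The run that follows cell $0$ does, and it can then produce every continuation:
$$(q_0,\square,0)\xrightarrow{e_0t_1}(q_1,a,1)\xrightarrow{e_1t_2}(q_2,a,0)\xrightarrow{e_0t_3}(\bot,1).$$

We now define the instance used in all the reductions. Let $f$ be a new unobservable event and $\#$ a new observable event. The module $G_i$ is obtained from $H_i$ by adding a state $z$ and the following transitions:

- from every state of $H_i$, including those inside steps, an $f$-transition to $z$;
- from every state of $H_i$, including those inside steps, a $\#$-transition to every initial state of $H_i$;
- a self-loop at $z$ under every event of $T\cup\{\#\}$.

Let $G=G_0\|\cdots\|G_n$ and $\bar z=(z,\dots,z)$.

Every state of every module, and hence of $G$, has a $\#$-transition, so (A1) holds. No unobservable transition leaves $z$, so every $G_i$ satisfies (A2). Every event of $G$ moves $G_0$, so $G$ satisfies (A2) as well. Since all modules enter $z$ together, we have two descriptions:

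**(i)** The words of $L(G)$ without $f$ are exactly the words $s_0\#s_1\#\cdots\#s_m$ with $m\ge0$ and $s_0,\dots,s_m\in L(H)$. They lead only to states of $H$.

**(ii)** The word $f$ belongs to $L(G)$. Every word of $L(G)$ that contains $f$ leads only to $\bar z$, and it can be continued by any finite or infinite word over $T\cup\{\#\}$.

**Lemma 4.**

(a) *If $x\notin K$, then every $s\in L(G)$ has the same observation as some word of $L(G)$ without $f$, and $R_G(s)$ contains both $\bar z$ and another state.*

(b) *If $x\in K$, then there is $w\in T^*$ such that every $s\in L(G)$ whose observation has the factor $\#w$ contains $f$ and satisfies $R_G(s)=\{\bar z\}$.*

*Proof.* (a) Write $P(s)=w_0\#\cdots\#w_m$ with $w_i\in T^*$. By Lemma 2, each $w_i$ is the observation of a word of $L(H)$. By (i), some word of $L(G)$ without $f$ has observation $P(s)$ and leads to a state of $H$. By (ii), the word $fP(s)$ has the same observation and leads to $\bar z$.

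(b) By Lemma 2, there is $w\in T^*\setminus P(L(H))$. Suppose that the observation of a word as in (i) had the factor $\#w$. Then $w$ would be a prefix of some $P(s_i)$, which is impossible because $P(L(H))$ is prefix-closed. Hence every word of $L(G)$ with such an observation contains $f$, and by (ii) it leads only to $\bar z$. ∎

**Theorem 5.** *Weak modular detectability and weak periodic modular detectability are EXPSPACE-complete.*

*Proof.* For membership, we use the criterion of Shu et al. [12]. A system is weakly detectable if and only if its observer has a reachable cycle consisting of singletons. It is weakly periodically detectable if and only if its observer has a reachable cycle containing a singleton.

Indeed, by (A2), a witness $s$ has an infinite observation. Along it, the observer eventually stays in singletons (respectively, visits them infinitely often), and a repeated singleton gives the cycle. Conversely, let $u$ lead the observer to such a cycle, labeled $v$. By König's lemma and (A2), some infinite trajectory has observation $uv^\omega$, and it is a witness with $\ell=|uv|+1$. Both conditions can be tested in exponential space, as noted in Section 2.

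For hardness, consider the system $G$ constructed above. If $x\notin K$, then no estimate is a singleton by Lemma 4(a), so $G$ has neither property. If $x\in K$, take $w$ from Lemma 4(b). The trajectory $f\#w\#^\omega$ belongs to $L^\omega(G)$ by (ii), and its estimate is $\{\bar z\}$ from the prefix $f\#w$ on. So $G$ has both properties, with $\ell=|w|+2$. ∎

## 4 Modular Opacity

Here the input also contains a set $Q_S$ of secret states of the composition. It may be given as a list, or in any form that allows membership to be tested in exponential space.

**Definition 6** (Opacity [10]). A DES $G$ is *(current-state) opaque* with respect to $Q_S$ if $R_G(s)\not\subseteq Q_S$ for every $s\in L(G)$.

**Theorem 7.** *Modular opacity is EXPSPACE-complete. It is hard already for a single secret state.*

*Proof.* A system fails to be opaque exactly when its observer reaches a subset of $Q_S$, which can be tested in exponential space.

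For hardness, take the system $G$ of Section 3 with $Q_S=\{\bar z\}$. If $x\notin K$, then $G$ is opaque by Lemma 4(a). If $x\in K$, then $R_G(f\#w)=\{\bar z\}$ for the word $w$ of Lemma 4(b), so $G$ is not opaque. This reduces the complement of $K$ to modular opacity, and EXPSPACE is closed under complement. ∎

## 5 Modular A-Diagnosability

Here the input also contains a set $\Sigma_F$ of fault events, and we put $L_F=\Sigma^*\Sigma_F\Sigma^*$. A-diagnosability was introduced for stochastic systems [14]. We use its logical formulation, as in [6].

**Definition 8** (A-diagnosability). A DES $G$ is *A-diagnosable* with respect to $\Sigma_F$ if every $s\in L(G)\cap L_F$ has an extension $su\in L(G)$ such that $P^{-1}P(su)\cap L(G)\subseteq L_F$.

**Theorem 9.** *Modular A-diagnosability is EXPSPACE-complete. It is hard already for a single fault event.*

*Proof.* For membership, associate with each trajectory $s$ of the composition a triple $(X,Y,\varphi)$. Here $X=\delta(I,s)$, the set $Y=\delta(I,P^{-1}P(s)\setminus L_F)$ is the estimate obtained from fault-free words, and the bit $\varphi$ records whether $s\in L_F$.

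An event $\sigma$ can follow $s$ exactly when $\delta(X,\sigma)\neq\emptyset$. It replaces $X$ by $\delta(X,\sigma)$, and it sets $\varphi$ to $1$ if $\sigma\in\Sigma_F$. It replaces $Y$ by $\delta(Y,\sigma\Sigma_{uo}^*\setminus L_F)$ if it is observable, and leaves $Y$ unchanged otherwise. The triples thus form a deterministic automaton whose states have $2|Q|+1$ bits. Definition 8 says that from every reachable triple with $\varphi=1$, a triple with $Y=\emptyset$ is reachable. This can be tested in exponential space.

For hardness, take the system $G$ of Section 3 with $\Sigma_F=\{f\}$. If $x\notin K$, then by Lemma 4(a) every extension of the faulty trajectory $f$ has the observation of a fault-free trajectory, so $G$ is not A-diagnosable. If $x\in K$, take $w$ from Lemma 4(b). By (ii), every faulty trajectory $s$ extends to $s\#w\in L(G)$, and every trajectory with the observation of $s\#w$ contains $f$. So $G$ is A-diagnosable. ∎

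## 6 Conclusion

We have derived the EXPSPACE-completeness of weak (periodic) detectability, opacity and A-diagnosability for modular systems directly from Turing machines. All the lower bounds concern one system and come down to one question: whether some observation rules out every fault-free run. In the simulation, the shared unobservable events do nothing but test whether a counter is zero. That test is enough to make the state estimate store an exponentially long tape.
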